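\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, fullpage, hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\pto}{\stackrel{\mathbb{P}}{\to}}
\newcommand{\op}{o_{\mathbb{P}}(1)}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\Cf}{\hat C_{\textup{full}}}
\newcommand{\Cu}{\hat C_{\textup{uncorr.}}}
\newcommand{\Ca}{\hat C_{\textup{aug.}}}
\allowdisplaybreaks

\title{Training-Conditional Coverage of Full Conformal Inference in High Dimensions without Smoothness or Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

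\begin{document}
\maketitle

\begin{abstract}
We determine the limiting training-conditional coverage of full conformal regression when the dimension is proportional to the sample size. Gibbs and Cand\`es solved this problem for smooth losses with a ridge penalty, and conjectured the answer for the LASSO and for quantile regression. We treat general convex losses and separable convex penalties of at most quadratic growth. Neither has to be differentiable or strongly convex, an intercept is allowed, and the penalty may be absent when the aspect ratio is below one. The covariates are elliptical and their entries need only four moments. We show that the fitted residual and the dual variable of the test point are asymptotically explicit functions of its leave-one-out residual. It follows that full conformal inference attains the nominal level for every differentiable loss, while the interval built from training residuals undercovers, by an explicit amount, for every loss. A kink in the loss can make full conformal inference overcover. We compute the excess and remove it by a change of score. Both conjectures follow as special cases.
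\end{abstract}

\section{Introduction}

Suppose that we observe i.i.d.\ pairs $\{(X_i,Y_i)\}_{i=1}^n$ and want a set that contains the response of a new pair $(X_{n+1},Y_{n+1})$ with probability $1-\alpha$. Training residuals are a poor guide to the size of this set, because the fit has been pulled towards the training points. Full conformal inference \cite{Vovk} compensates by letting the test point pull on the fit as well. A candidate $y$ is kept if, after refitting with $(X_{n+1},y)$, its residual is not unusually large among the $n+1$ residuals. The resulting set has coverage at least $1-\alpha$ on average over the training data.

A user with one training set cares about coverage conditional on that set. Bian and Barber \cite{Bian} show that this can be far from $1-\alpha$ for some algorithms. Guarantees under algorithmic stability are given by Liang and Barber \cite{LB} for inflated sets, by Amann \cite{Amann} for uninflated sets when the score has a bounded conditional density, and in finite samples by Liang, Ren and Chen \cite{LRC}. These results do not describe the prediction set, or the error made by omitting the correction. Gibbs and Cand\`es \cite{GC} obtain such a description in the regime $d/n\to\gamma$, for smooth losses with a ridge penalty. They leave the LASSO and quantile regression as their Conjectures 1 and 2, and note that the second is open even for Gaussian covariates.

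The missing ingredient is a formula that relates the fitted residual of a point to its leave-one-out residual. El Karoui \cite{EK} proves such a formula for smooth, ridge-penalized problems. Bellec \cite{Bellec1} allows non-smooth, strongly convex penalties, for Gaussian covariates and smooth losses. Further penalties are studied in \cite{Bellec2,Lin}. A separate line of work describes the distribution of the estimator. It includes \cite{TAH} for Gaussian designs, Han and Shen \cite{HS} for the ridge, LASSO and regularized robust estimators with independent non-Gaussian entries, and the non-Gaussian surrogate of Zhang et al.\ \cite{Zhang}. For quantile regression with Gaussian covariates, Bai et al.\ \cite{Bai} compute the coverage bias, and Gibbs, Cherian and Cand\`es \cite{GCC2} characterize the dual variables and obtain corrections with asymptotically exact coverage. To our knowledge, none of this work gives the leave-one-out formula for non-differentiable losses, without strong convexity, under non-Gaussian designs.

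In this article we prove that formula for general convex losses and separable convex penalties, and deduce the exact limiting coverage of full conformal inference and of the uncorrected method (Theorem \ref{thm:main}). The result contains Theorems 2 and 3 of \cite{GC}, under weaker assumptions on the data, and settles both conjectures (Corollaries \ref{cor:lasso} and \ref{cor:qr}). We retain the independent entries and the linear model of \cite{GC}, and we do not obtain rates of convergence.

\section{Full conformal inference for smooth, ridge-penalized models}

We first recall the result that we extend. Gibbs and Cand\`es take $X_i=\lambda_iW_i$, where $\lambda_i$ is a scalar and $W_i$ has i.i.d.\ sub-Gaussian entries, and $Y_i=X_i^\top\beta^*+\epsilon_i$. They fit a linear model with loss $\ell$, penalty $\tau\|\beta\|_2^2$ and no intercept. Let $\Cf$ be the full conformal set based on absolute residuals, and let $\Cu$ be the interval whose half-width is the $1-\alpha$ quantile of the absolute training residuals. Write $\prox(f)(x)=\operatorname{argmin}_v f(v)+(x-v)^2/2$.

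\begin{theorem}[Theorems 2 and 3 of \cite{GC}]\label{thm:old}
Let $\tau>0$, and let $\ell$ be the squared loss or a convex loss with three bounded derivatives. Under the further regularity conditions listed in \cite{GC}, the training-conditional coverage of $\Cf$ converges in probability to $1-\alpha$. For some $c_\infty,N_\infty>0$, that of $\Cu$ converges to
\[
\P\big(|R|\le \textup{Quantile}(1-\alpha,|\prox(c_\infty\lambda^2\ell)(R)|)\big)<1-\alpha,\qquad R=\epsilon+\lambda N_\infty Z,
\]
where $Z\sim N(0,1)$ is independent of $(\lambda,\epsilon)$.
\end{theorem}

The proof approximates the effect of adding a point by one Newton step. The ridge penalty keeps the Hessian invertible, and the third derivative controls the remainder. In quantile regression the objective is piecewise linear, so there is no Hessian to work with. Our proof does not expand the objective, and does not use Theorem \ref{thm:old}.

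\section{Setting and assumptions}

Given $m$ data points, we consider the regression
\begin{equation}\label{eq:fit}
\underset{b\in\cB,\ \beta\in\R^d}{\text{minimize}}\quad \frac1m\sum_{i=1}^m\ell(Y_i-b-X_i^\top\beta)+\frac{a_n}{d}\sum_{j=1}^d\rho(\sqrt d\beta_j).
\end{equation}
Here $\cB=\R$ if an intercept is fitted and $\cB=\{0\}$ otherwise. The deterministic factor $a_n\to1$ absorbs differences in normalization. The ridge penalty corresponds to $\rho(t)=\tau t^2$. We use the minimizer of smallest Euclidean norm, and the zero fit if there is no minimizer, an event whose probability will be seen to vanish. Throughout, $d/n\to\gamma\in(0,\infty)$.

\medskip\noindent\textbf{Assumptions:}
\begin{enumerate}
\item $X_i=\lambda_iW_i$ and $Y_i=X_i^\top\beta^*+\epsilon_i$. The four families $(W_{ij})$, $(\lambda_i)$, $(\epsilon_i)$ and $(\theta_j):=(\sqrt d\beta_j^*)$ are independent, and each is i.i.d.\ with a law that does not depend on $n$. The entries $W_{ij}$ have mean zero, variance one and a finite fourth moment. The scale $\lambda_i$ is positive and bounded, $\epsilon_i$ has no atoms, and $\E[\theta_j^2]<\infty$.
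\item The loss $\ell:\R\to\R$ is convex, with $\ell(0)=0<\ell(r)$ for $r\ne0$. Either $\ell$ is Lipschitz, or $\ell(r)\le C(1+r^2)$ and $\E[\epsilon_i^2]<\infty$.
\item The penalty $\rho:\R\to\R$ is convex, with $0=\rho(0)\le\rho(t)\le C(1+t^2)$. Either $\gamma<1$, or $\rho(t)>0$ for $t\neq0$.
\end{enumerate}
These conditions hold in both settings of Theorem \ref{thm:old}. Some restriction like the last one is needed, since an unpenalized fit with $\gamma>1$ interpolates the data.

If a fit has residuals $\hat r_i$, its \emph{dual variables} are numbers $\hat\eta_i\in\partial\ell(\hat r_i)$ such that the fit still minimizes \eqref{eq:fit} when the $i$-th loss is replaced by the linear function $r\mapsto\hat\eta_ir$, for all $i$. They exist by the first-order conditions. For a differentiable loss, $\hat\eta_i=\ell'(\hat r_i)$. Let $\hat r_i^y$ and $\hat\eta_i^y$ come from the fit to $\{(X_i,Y_i)\}_{i=1}^n\cup\{(X_{n+1},y)\}$. The full conformal set is
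\[
\Cf:=\Big\{y:|\hat r^y_{n+1}|\le\text{Quantile}\Big(1-\alpha,\frac1{n+1}\sum_{i=1}^{n+1}\delta_{|\hat r_i^y|}\Big)\Big\}.
\]
We define $\Ca$ in the same way, with the augmented score $|\hat r_i^y|+|\hat\eta_i^y|$ in place of $|\hat r_i^y|$. The set $\Cu$ is the interval centred at the prediction of the $n$-point fit, with half-width equal to the $1-\alpha$ quantile of that fit's absolute residuals.

\medskip\noindent\textbf{Additional notation:} We write $(\hat b,\hat\beta)$, $\hat r_i$ and $\hat\eta_i$ for the fit with $y=Y_{n+1}$, and $(\hat b_{(i)},\hat\beta_{(i)})$ for the fit that omits point $i$. The leave-one-out residual is $R_i:=Y_i-\hat b_{(i)}-X_i^\top\hat\beta_{(i)}$. We condition on the $\sigma$-field $\cD_n$ generated by $\beta^*$ and $\{(\lambda_i,W_i,\epsilon_i)\}_{i=1}^n$. By bounded convergence, all coverage limits remain valid if one conditions on $\{(X_i,Y_i)\}_{i=1}^n$ alone. One-sided derivatives are denoted by $\ell'_-$ and $\ell'_+$.

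\section{Results}

\subsection{The limiting equations}\label{sec:system}

Let $(\lambda,\epsilon,\theta)$ be a copy of $(\lambda_1,\epsilon_1,\theta_1)$, and let $Z,H$ be standard normal variables independent of it and of each other. For $b\in\cB$ and $N,c,s,k>0$, put
\begin{equation}\label{eq:limit}
R_\infty=\epsilon-b+\lambda NZ,\quad r_\infty=\prox(c\lambda^2\ell)(R_\infty),\quad \eta_\infty=\frac{R_\infty-r_\infty}{c\lambda^2},\quad w_\infty=\prox\Big(\frac\rho k\Big)\Big(\theta+\frac{\sqrt\gamma sH}{k}\Big)-\theta,
\end{equation}
and consider the equations
\begin{equation}\label{eq:system}
N^2=\E[w_\infty^2],\quad s^2=\E[\lambda^2\eta_\infty^2],\quad kN=\E[\lambda Z\eta_\infty],\quad cs=\sqrt\gamma\,\E[Hw_\infty],\quad \E[\eta_\infty]=0\ \text{ if }\cB=\R.
\end{equation}
Systems of this form appear in \cite{Bean,EK,TAH,Bai}.

\begin{lemma}\label{lem:exist}
Under Assumptions 1--3, the system \eqref{eq:system} has a solution $(b_\infty,N_\infty,c_\infty,s_\infty,k_\infty)\in\cB\times(0,\infty)^4$.
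\end{lemma}

The proof adapts the Hilbert space method of Bellec and Koriyama \cite{BK} to elliptical covariates and an intercept. From now on the variables in \eqref{eq:limit} are evaluated at a solution. The next two lemmas hold for any solution and identify $(b_\infty,N_\infty,c_\infty)$, so the solution is in fact unique.

\subsection{Residuals and dual variables}\label{sec:resid}

Our first result locates the estimator and shows that it is stable.

\begin{lemma}\label{lem:norm}
Under Assumptions 1--3,
\[
\hat b_{(n+1)}\pto b_\infty,\qquad \|\hat\beta_{(n+1)}-\beta^*\|_2\pto N_\infty,\qquad |\hat b-\hat b_{(n+1)}|+\|\hat\beta-\hat\beta_{(n+1)}\|_2\pto0.
\]
\end{lemma}

Although the coefficients barely move, the prediction at $X_{n+1}$ moves by a constant amount. The next lemma computes this amount. It is the central step of the paper.

\begin{lemma}\label{lem:loo}
Under Assumptions 1--3,
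\[
\hat r_{n+1}-\prox(c_\infty\lambda_{n+1}^2\ell)(R_{n+1})\pto0,\qquad
\hat\eta_{n+1}-\frac{R_{n+1}-\prox(c_\infty\lambda_{n+1}^2\ell)(R_{n+1})}{c_\infty\lambda_{n+1}^2}\pto0.
\]
\end{lemma}

We outline the argument here. Complete proofs are in Appendix \ref{app:resid}.

\begin{proof}[Proof sketch of Lemmas \ref{lem:norm} and \ref{lem:loo}]
Comparison inequalities give the empirical distribution of the dual variables. By exchangeability, they therefore give the limiting law of the single triple $(\lambda_{n+1},\epsilon_{n+1},\hat\eta_{n+1})$. We recover the leave-one-out structure from this law.

First, $\hat\eta_{n+1}$ has the sign of $R_{n+1}$, as observed for quantile regression in Proposition 3.1 of \cite{GCC2}. Its law given the noise thus reveals the distribution of the out-of-sample prediction error. This determines $\|\hat\beta_{(n+1)}-\beta^*\|_2$, and rules out large coordinates, with no curvature assumption.

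Second, the training objective defines a convex function $G$ of one variable for which $R_{n+1}-\hat r_{n+1}\in\partial G(\hat\eta_{n+1})$. We show that $G$ is asymptotically independent of the Gaussian part of $R_{n+1}$. The law of $\hat\eta_{n+1}$ then determines the law of $G'(t)$ convolved with a Gaussian. Removing the Gaussian leaves a point mass at $c_\infty\lambda_{n+1}^2t$.
\end{proof}

The test point and the training points now share one limiting law.

\begin{lemma}\label{lem:law}
Under Assumptions 1--3, for every bounded, continuous $\psi:\R^2\to\R$,
\[
\E[\psi(\lambda_{n+1},R_{n+1})\mid\cD_n]\pto\E[\psi(\lambda,R_\infty)],\qquad
\frac1{n+1}\sum_{i=1}^{n+1}\psi(\hat r_i,\hat\eta_i)\pto\E[\psi(r_\infty,\eta_\infty)].
\]
\end{lemma}

\subsection{Coverage for general convex losses and penalties}\label{sec:coverage}

Fix $\alpha\in(0,1)$. Let $F(q):=\P(|r_\infty|\le q)$ and $q^*:=\text{Quantile}(1-\alpha,|r_\infty|)$. Define the interval
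\[
\hat J:=\hat b_{(n+1)}+X_{n+1}^\top\hat\beta_{(n+1)}+\big[-q^*+c_\infty\lambda_{n+1}^2\ell'_-(-q^*),\ q^*+c_\infty\lambda_{n+1}^2\ell'_+(q^*)\big].
\]
The following is our main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions 1--3 hold.
\begin{enumerate}
\item If $\ell$ is differentiable at $\pm q^*$, then
\[
\P(Y_{n+1}\in\Cf\mid\cD_n)\pto1-\alpha.
\]
If $\ell$ is not, and $F(q^*-)\neq1-\alpha$, the limit is $F(q^*)\ge1-\alpha$. In both cases $\P(Y_{n+1}\in\Cf\,\triangle\,\hat J\mid\cD_n)\pto0$.
\item For every loss, $\P(Y_{n+1}\in\Ca\mid\cD_n)\pto1-\alpha$.
\item For every loss,
\[
\P(Y_{n+1}\in\Cu\mid\cD_n)\pto\P\big(|\epsilon-b_\infty+\lambda N_\infty Z|\le q^*\big)<1-\alpha.
\]
\end{enumerate}
\end{theorem}

Part 1 omits at most countably many levels $\alpha$, and none if $\ell$ is differentiable away from the origin. It also shows what the conformal correction does: it moves each end of the uncorrected interval outwards by $c_\infty\lambda_{n+1}^2$ times the absolute slope of the loss. The overcoverage at a kink does occur, as Section \ref{sec:qr} shows.

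\subsection{Coverage with data-dependent regularization}

Theorem 4 of \cite{GC} lets the ridge parameter be any function of the training data that stays away from zero. For general penalties we obtain the same conclusion for a narrower class of rules. The class contains every rule that selects from a fixed finite grid, such as cross-validation. It also contains every bounded rule followed by a small uniform perturbation of fixed width.

\begin{corollary}
Suppose that Assumptions 1--3 hold and $\ell$ is differentiable. Let $\pi$ be a probability measure on $[\tau_0,\tau_1]\subset(0,\infty)$. Given $\cD_n$, draw $\hat\tau$ independently of the test point, from a law whose density with respect to $\pi$ is at most a constant $C$. Then the full conformal set with penalty $\hat\tau\rho$ satisfies $\P(Y_{n+1}\in\Cf\mid\cD_n,\hat\tau)\pto1-\alpha$.
\end{corollary}
\begin{proof}
Let $e_n(\tau)$ be the expected absolute error of the conditional coverage at penalty $\tau\rho$. Since $a_n\to1$ is arbitrary, Theorem \ref{thm:main} gives $e_n(\tau_n)\to0$ along every convergent sequence in $[\tau_0,\tau_1]$. Hence $\sup_\tau e_n(\tau)\to0$. The expected error at $\hat\tau$ is at most $C\int e_n\,d\pi$.
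\end{proof}

\section{Applications to the LASSO and quantile regression}

In this section we drop the subscript $\infty$ from the five constants.

\subsection{The full conformal LASSO}

The penalty $\tau\|\beta\|_1/\sqrt n$ corresponds to $\rho(t)=\tau\sqrt\gamma|t|$ and $a_n=\sqrt{d/(\gamma n)}$. For $\ell(r)=r^2$ we have $\prox(c\lambda^2\ell)(x)=x/(1+2c\lambda^2)$. Substituting into the results above, and applying Stein's lemma to $\E[Hw_\infty]$, gives the following.

\begin{corollary}\label{cor:lasso}
Suppose that Assumption 1 holds and $\E[\epsilon^2]<\infty$. For all $\tau,\gamma>0$, the LASSO without intercept satisfies
\[
\hat r_{n+1}-\frac{R_{n+1}}{1+2c\lambda_{n+1}^2}\pto0,\qquad\|\hat\beta_{(n+1)}-\beta^*\|_2\pto N,\qquad\P(Y_{n+1}\in\Cf\mid\cD_n)\pto1-\alpha,
\]
\[
\P(Y_{n+1}\in\Cu\mid\cD_n)\pto\P\Big(|\epsilon+\lambda NZ|\le\textup{Quantile}\Big(1-\alpha,\frac{|\epsilon+\lambda NZ|}{1+2c\lambda^2}\Big)\Big)<1-\alpha.
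\]
The constants solve $N^2=\E[w_\infty^2]$ and
\[
s^2=\E\Big[\frac{4\lambda^2(\epsilon^2+\lambda^2N^2)}{(1+2c\lambda^2)^2}\Big],\qquad k=\E\Big[\frac{2\lambda^2}{1+2c\lambda^2}\Big],\qquad ck=\gamma\,\P\big(|k\theta+\sqrt\gamma sH|>\tau\sqrt\gamma\big).
\]
\end{corollary}

This proves Conjecture 1 of \cite{GC}, which builds on the heuristics of Bean et al.\ \cite{Bean}, together with the coverage formulas predicted from it. Two points of reading should be noted. The printed conjecture has $\|\hat\beta-\hat\beta_{(n+1)}\|_2$ in place of the estimation error. We take this to be a misprint, since $N$ enters their coverage formula as the estimation error and the printed distance tends to zero. Also, the conjecture states no moment condition on the noise. We assume a finite variance, without which the equation for $s$ has no solution.

\subsection{Full conformal quantile regression}\label{sec:qr}

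Now take the pinball loss $\ell(r)=\max\{r,0\}-\alpha r$, with an intercept and no penalty. The randomized set of \cite{GCC1} is $\hat C^{\textup{QR}}_{\textup{dual}}=\{y:\hat\eta^y_{n+1}<U\}$, where $U$ is uniform on $(-\alpha,1-\alpha)$ and independent of the data.

\begin{corollary}\label{cor:qr}
Suppose that Assumption 1 holds and $\gamma<1$. Then the formula for $\hat\eta_{n+1}$ in Lemma \ref{lem:loo} holds, $R_{n+1}$ converges in distribution to $R_\infty=\epsilon-b+\lambda NZ$, and
\[
\E\Big[\frac{(R_\infty-r_\infty)^2}{\lambda^2}\Big]=\gamma N^2,\qquad \P\big(R_\infty\in[-c\lambda^2\alpha,\,c\lambda^2(1-\alpha)]\big)=\gamma,\qquad \E\Big[\frac{R_\infty-r_\infty}{c\lambda^2}\Big]=0.
\]
Moreover,
\[
\P(Y_{n+1}\in\hat C^{\textup{QR}}_{\textup{dual}}\mid\cD_n)\pto1-\alpha,\qquad \P(Y_{n+1}\le\hat b_{(n+1)}+X_{n+1}^\top\hat\beta_{(n+1)}\mid\cD_n)\pto\P(R_\infty\le0).
\]
\end{corollary}
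\begin{proof}
With $\rho=0$ we have $w_\infty=\sqrt\gamma sH/k$. So \eqref{eq:system} gives $ck=\gamma$ and $c^2s^2=\gamma N^2$, and the latter is the first equation. The variable $\eta_\infty$ equals $R_\infty/(c\lambda^2)$ clipped to $[-\alpha,1-\alpha]$. Stein's lemma gives $kN=N\P(r_\infty=0)/c$, which is the second equation. The third is $\E[\eta_\infty]=0$. The coverage of the dual set equals $1-\alpha-\E[\hat\eta_{n+1}\mid\cD_n]$, and the remaining claims follow from Lemmas \ref{lem:loo} and \ref{lem:law}.
\end{proof}

This is Conjecture 2 of \cite{GC}. The condition $\gamma<1$ is forced by its second equation.

The same calculation gives $\P(r_\infty=0)=\gamma$ for unpenalized least absolute deviations. By Theorem \ref{thm:main}, the coverage of $\Cf$ for that estimator converges to $\max\{1-\alpha,\gamma\}$. Thus the first conclusion of Theorem \ref{thm:old} fails for some convex losses, and the differentiability condition in part 1 of Theorem \ref{thm:main} cannot be removed.

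\appendix

\section{Notation}

We write ``whp'' for ``with probability tending to one'', and $C$ for constants that do not depend on $n$. Products and scalar functions act on vectors entrywise. The average of the entries of $u$ is $\av u$. We set $\av{u,u'}=\av{uu'}$ and $\|u\|=\av{u^2}^{1/2}$, keeping $\|\cdot\|_2$ for the Euclidean norm. The vector $[u]_M$ is $u$ clipped entrywise to $[-M,M]$.

We parametrize a fit by $p=(b,h)$ with $h=\beta-\beta^*$, and put $w=\sqrt dh$, so that $\|w\|=\|h\|_2$. With $x_i=(1,X_i)$, the residuals are $\epsilon_i-x_i^\top p$. The letter $m$ denotes any sample size with $d/m\to\gamma$, and $A$ is the $m\times d$ matrix with rows $W_i/\sqrt d$. Since the entries have four moments, $\|A\|_{op}\pto1+\gamma^{-1/2}$ \cite{YBK}.

By Assumptions 2 and 3, there is a square-integrable variable $B=B(\epsilon)$ such that all subgradients satisfy
\begin{equation}\label{eq:envelope}
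|\partial\ell(\epsilon+u)|\le B+C|u|,\qquad|\partial\rho(t)|\le C(1+|t|).
\end{equation}
Let $\ell^*$ be the convex conjugate of $\ell$, and let $\Gamma(r,\eta)=\ell(r)+\ell^*(\eta)-\eta r$. This function is non-negative and lower semicontinuous, and it vanishes exactly when $\eta\in\partial\ell(r)$. Dual vectors are always taken to have entries in the domain of $\ell^*$. For large $M$, whp all of them satisfy
\begin{equation}\label{eq:clip}
\av{\Gamma(\epsilon,[\eta]_M)}\le\av{\Gamma(\epsilon,\eta)}+C\|\eta-[\eta]_M\|.
\end{equation}
Indeed, if $\ell$ is Lipschitz then the domain is bounded and clipping has no effect. Otherwise $\|\epsilon\|\le C$ whp, and clipping does not increase $\ell^*$, which is minimized at $0$.

Finally, put $r_\lambda(x)=\prox(c\lambda^2\ell)(x)$ and $\eta_\lambda(x)=(x-r_\lambda(x))/(c\lambda^2)$. Both maps are non-decreasing and Lipschitz, and $\eta_\lambda(x)\in\partial\ell(r_\lambda(x))$. The map $r_\lambda$ is onto, and $r_\lambda(x)$ lies between $0$ and $x$. Since $0$ is the only minimizer of $\ell$, $\eta_\lambda(x)$ has the same strict sign as $x$. Also $|\eta_\lambda(x)|\le\max|\partial\ell(x)|$. In particular, $\eta_\infty$ and $r_\infty-\epsilon$ are square integrable.

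\section{Proofs for Section \ref{sec:system}}

\begin{proof}[Proof of Lemma \ref{lem:exist}]
In this proof $\|\cdot\|$ is the $L^2$ norm. Over $b\in\cB$, $\nu\in\R$, and square-integrable $v=v(\lambda,\epsilon,Z)$ and $w=w(\theta,H)$, we minimize
\[
J=\E[\ell(\epsilon-b+\lambda(\nu Z-v))-\ell(\epsilon)]+\E[\rho(\theta+w)]\quad\text{subject to}\quad\|w\|\le\nu,\quad\|v\|\le\sqrt\gamma\,\E[Hw].
\]
This is a convex program, and $J$ is continuous by \eqref{eq:envelope}.

\emph{A minimizer exists.} The feasible points with $J\le J(0)$ form a weakly closed convex set containing $0$. It suffices to show that this set is bounded. If it is not, divide an unbounded sequence by $|b|+\nu$ and take a weak limit. This gives a point $(\bar b,\bar\nu,\bar v,\bar w)$ with $|\bar b|+\bar\nu=1$, all of whose positive multiples lie in the set. As $t\to\infty$, the ratio $(\ell(\epsilon+tu)-\ell(\epsilon))/t$ increases to a limit that is positive unless $u=0$. The corresponding limit for $\rho$ is non-negative, and it is positive for $u\ne0$ if $\rho>0$ away from the origin. Monotone convergence therefore gives $\bar v=\bar\nu Z-\bar b/\lambda$, and also $\bar w=0$ if $\rho>0$ away from the origin. So $\|\bar v\|^2=\bar\nu^2+\E[\bar b^2/\lambda^2]$. The constraints bound this by $\gamma\bar\nu^2$, and by $0$ if $\bar w=0$. Either case of Assumption 3 gives a contradiction.

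\emph{Optimality conditions.} The point $(0,2,0,H)$ is strictly feasible, so at a minimizer the two constraints have multipliers $\mu,s\ge0$ that satisfy complementary slackness. Put $r=\epsilon-b+\lambda(\nu Z-v)$. There are square-integrable $\eta\in\partial\ell(r)$ and $\zeta\in\partial\rho(\theta+w)$ with
\[
\E[\lambda Z\eta]=\mu,\qquad\lambda\eta\in s\,\partial\|v\|,\qquad\sqrt\gamma sH-\zeta\in\mu\,\partial\|w\|,\qquad\E[\eta]=0\ \text{ if }\cB=\R.
\]
Suppose that $s=0$. Then $\eta=0$, so $r=0$, $\mu=0$ and $\zeta=0$. Hence $v=\nu Z+(\epsilon-b)/\lambda$ and $\|v\|>\nu$. This is infeasible if $\gamma<1$. In the other case $\zeta=0$ forces $w=-\theta$, so $\E[Hw]=0$, and it is again infeasible. Thus $s>0$.

Suppose that $\nu=0$. Then $v=w=0$, and $\eta=\ell'(\epsilon-b)$ almost surely because $\epsilon$ has no atoms. Hence $\mu=0$ and $\sqrt\gamma sH\in\partial\rho(\theta)$ almost surely, which is impossible. Thus $N:=\nu>0$.

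Let $c=\|v\|/s$. Then $v=c\lambda\eta$, and so $r+c\lambda^2\eta=\epsilon-b+\lambda NZ$. Whether or not $c=0$, this shows that, given $(\lambda,\epsilon)$, $\eta$ is almost everywhere a non-decreasing function of $Z$ taking both signs. Therefore $\mu>0$ and $\|w\|=N$. With $k=\mu/N$ we get $\zeta+kw=\sqrt\gamma sH$, which says that $w=w_\infty$. This is non-decreasing and non-constant in $H$, so $\E[Hw]>0$. Since $s>0$, the second constraint is tight, and $cs=\sqrt\gamma\,\E[Hw]>0$. Finally $\eta=\eta_\infty$ and $\|\lambda\eta\|=\|v\|/c=s$.
\end{proof}

\section{Proofs for Section \ref{sec:resid}}\label{app:resid}

We write $N,c,s,k$ for the positive constants of Lemma \ref{lem:exist}.

\subsection{A constrained problem}

Fix $K>|b_\infty|+N+1$, and let $\cK=\{(b,h):b\in\cB,\ |b|\le K,\ \|h\|_2\le K\}$. Following a standard device \cite{TAH}, we minimize over $\cK$ and show later that the constraint is inactive. Define
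\begin{align*}
P_m(p)&=\av{\ell(\epsilon-b-\lambda Aw)-\ell(\epsilon)}+\av{\rho(\theta+w)},\\
L(b,w,\eta)&=\av{\rho(\theta+w)}-\av{\Gamma(\epsilon,\eta)}-b\av{\eta}-\av{\lambda\eta,Aw}.
\end{align*}
Then $P_m=\sup_\eta L$. Let $P_m^M\le P_m$ be the supremum over $\|\eta\|_\infty\le M$. It is convex in $p$ and non-decreasing in $M$.

A \emph{perturbed objective} is a function $Q_m(p)=P_m(p)+(a-1)\av{\rho(\theta+w)}+v^\top p$, where the sequences $a\to1$ and $v$ are deterministic and $\|v\|_2\to0$. Up to a constant, \eqref{eq:fit} is of this form, and $\sup_\cK|Q_m-P_m|\pto0$. By the first-order conditions, a minimizer $\hat p$ of $Q_m$ over $\cK$ has a dual vector $\hat\eta\in\partial\ell(\hat r)$ such that $(\hat p,\hat\eta)$ is a saddle point of the perturbed Lagrangian. Until the constraint has been removed, hats refer to this constrained problem.

Let $U$ be $mQ_m$ with the term $\ell(\epsilon_m-x_m^\top p)-\ell(\epsilon_m)$ deleted. Then $U/(m-1)$ is a perturbed objective on $m-1$ points, and every such objective arises in this way. Let $p^0=(b^0,h^0)$ be any $\cD_{m-1}$-measurable minimizer of $U$ over $\cK$. Put
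\[
R^0=\epsilon_m-x_m^\top p^0,\qquad G(t)=\max_{p\in\cK}\big\{t\,x_m^\top(p-p^0)-U(p)+U(p^0)\big\}.
\]
The function $G$ is convex, satisfies $G\ge G(0)=0$, and does not involve $\epsilon_m$.

\begin{lemma}\label{lem:onepoint}
We have $R^0-\hat r_m\in\partial G(\hat\eta_m)$ and $R^0\in\partial(\ell^*+G)(\hat\eta_m)$. The residual $\hat r_m$ lies between $0$ and $R^0$, and $\hat\eta_mR^0\ge0$. The triples $(\lambda_i,\epsilon_i,\hat\eta_i)$ are exchangeable, and the sequence $\hat\eta_m^2$ is uniformly integrable.
\end{lemma}
\begin{proof}
The point $\hat p$ minimizes the Lagrangian at $\hat\eta$. For $i<m$ we have $\ell(\epsilon_i-x_i^\top p)\ge\ell(\hat r_i)-\hat\eta_ix_i^\top(p-\hat p)$, with equality at $\hat p$. So $\hat p$ minimizes $U(p)-\hat\eta_mx_m^\top p$ over $\cK$, and hence $R^0-\hat r_m=x_m^\top(\hat p-p^0)\in\partial G(\hat\eta_m)$. Adding $\hat r_m\in\partial\ell^*(\hat\eta_m)$ gives the second inclusion.

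Both $G$ and $\ell^*$ are minimized at $0$, so $\hat\eta_m(R^0-\hat r_m)\ge0$ and $\hat\eta_m\hat r_m\ge0$. If $\hat\eta_m=0$ then $\hat r_m=0$. This proves the claims about signs. It also gives $|\hat\eta_m|\le\max|\partial\ell(R^0)|\le B+C|x_m^\top p^0|$. Since $\E|x_m^\top p^0|^4\le C$, uniform integrability follows.

Only countably many numbers are subgradients of $\ell^*+G$ at two different points, and $\epsilon_m$ has no atoms. So $\hat\eta_m$ is almost surely the same for all saddle points. The same holds for every index, which gives exchangeability.
\end{proof}

\subsection{The optimal value and the dual variables}

Let $\bar\rho=\E[\rho(\theta+w_\infty)]$ and
\[
V:=\E[\ell(r_\infty)-\ell(\epsilon)]+\bar\rho=\bar\rho-\E[\Gamma(\epsilon,\eta_\infty)]+kN^2-cs^2.
\]
The second form follows from $\Gamma(r_\infty,\eta_\infty)=0$ and \eqref{eq:system}. Lemma \ref{lem:compare} below, applied conditionally on $(\lambda,\epsilon,\theta)$ with $\xi=\lambda\eta$, compares $L$ on cubes with
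\[
\mathcal L(b,w,\eta)=\av{\rho(\theta+w)}-\av{\Gamma(\epsilon,\eta)}-b\av\eta+\|w\|\av{Z,\lambda\eta}-\sqrt\gamma\,\|\lambda\eta\|\av{H,w}.
\]
Here $Z\in\R^m$ and $H\in\R^d$ are independent standard Gaussian vectors. Inside averages and norms, symbols such as $\eta_\infty$ and $w_\infty$ denote the vectors obtained by applying \eqref{eq:limit} entrywise.

\begin{lemma}\label{lem:lower}
For every $\delta\in(0,N)$ there are $M$ and $\delta'>0$ such that, whp,
\[
\min_\cK P_m^M\ge V-\delta,\qquad \min\{P^M_m(p):p\in\cK,\ \|h\|_2\le N-\delta\}\ge V+\delta'.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: a rearranged dual variable.} Let $\nu_0=N-\delta$, and fix an event $E=\{|\epsilon|\le e_0\}$ of positive probability. Off $E$, put $\eta^\circ=\eta_\infty$. Conditionally on $E$ and $\lambda$, let $\eta^\circ$ be the non-decreasing function of $\epsilon+\lambda\nu_0Z$ that has the same law as $\eta_\infty$. Define the affine function
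\[
\Delta(\nu)=\E[(\eta^\circ-\eta_\infty)(\epsilon+\lambda\nu Z)].
\]
The rearrangement inequality gives $\Delta(N)\le0\le\Delta(\nu_0)$. The second inequality is strict unless $\eta_\infty$ is conditionally comonotone with
\[
\epsilon+\lambda\nu_0Z=(1-\nu_0/N)\epsilon+(\nu_0/N)(R_\infty+b_\infty).
\]
To see that it is not, take $e_1>e_2$ in the support of $\epsilon$ given $E$, and a small $t>0$. Both $(e_1,-t)$ and $(e_2,t)$ lie in the conditional support of $(\epsilon,R_\infty)$. The displayed variable is larger near the first point, while $\eta_\infty$ is negative near the first and positive near the second. Hence $\Delta(\nu)\ge\Delta(\nu_0)>0$ for all $\nu\le\nu_0$.

\emph{Step 2: the bound on a cube.} We have $\sqrt\gamma sH-kw_\infty\in\partial\rho(\theta+w_\infty)$. The subgradient inequality, the Cauchy--Schwarz inequality and the law of large numbers give
\[
\av{\rho(\theta+w)}-\sqrt\gamma s\av{H,w}\ge\bar\rho-cs^2+kN^2-kN\|w\|-\op,
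\]
uniformly over $\|w\|\le K$. The variables $\eta^\circ$ and $\eta_\infty$ have the same conditional law, so $\|\lambda\eta^\circ\|\pto s$, $\av{\eta^\circ}\pto\E[\eta_\infty]$, and
\[
-\av{\Gamma(\epsilon,\eta^\circ)}+\|w\|\av{Z,\lambda\eta^\circ}=-\E[\Gamma(\epsilon,\eta_\infty)]+kN\|w\|+\Delta(\|w\|)+\op.
\]
Thus $\mathcal L(b,w,\eta^\circ)\ge V+\Delta(\|w\|)-\op$ uniformly on $\cK$. In the same way, $\mathcal L(b,w,\eta_\infty)\ge V-\op$. When $\cB=\R$, both bounds persist with $-b\av\eta$ replaced by its lower bound $-K|\av\eta|$, which removes $b$ from the problem. By \eqref{eq:clip}, clipping the two dual vectors at a large level $M$ costs an arbitrarily small constant. Lemma \ref{lem:compare} now gives both claims, with a positive margin to spare, for the minima restricted to $\|w\|_\infty\le M'$. Here $M'$ is arbitrary, and neither $M$ nor the margin depends on it.

\emph{Step 3: removing the cube.} We use a column leave-one-out bound of the kind found in \cite{EK,HS}. Let $\cK'$ be either of the two sets over which we minimize. For $\kappa>0$, let $(b^\kappa,w^\kappa)$ minimize $P_m^M+\kappa(b^2+\|w\|^2)$ over $\cK'$. Fix $j$. Let $V'$ be the minimum under the extra constraint $w_j=0$, and let $\eta'$ be a dual solution of that problem, chosen independently of the $j$-th column of $A$. Setting $w_j$ to zero maps $\cK'$ into itself. Evaluating the Lagrangian at $\eta'$ therefore bounds the objective at any point of $\cK'$ from below by
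\[
V'+\frac1d\big(\kappa w_j^2-T_j|w_j|\big),\qquad T_j=C(1+|\theta_j|)+\frac{\sqrt d}{m}\Big|\sum_i\lambda_i\eta_i'W_{ij}\Big|.
\]
The minimum over $\cK'$ is at most $V'$, so $|w^\kappa_j|\le T_j/\kappa$. Since $\|\eta'\|_\infty\le M$, the second term of $T_j$ has a bounded fourth moment. Hence $\E\|w^\kappa-[w^\kappa]_{M'}\|^2\to0$ as $M'\to\infty$, uniformly in $n$.

Clipping preserves $\cK'$, and whp $P^M_m$ is Lipschitz on $\cK$ with a constant depending only on $M$. So for large $M'$, outside an event of arbitrarily small probability, the restricted minimum exceeds $\min_{\cK'}P_m^M$ by at most $3\kappa K^2$. Taking $\kappa$ small completes the proof.
\end{proof}

\begin{lemma}\label{lem:dual}
We have $\min_\cK P_m\pto V$. For every perturbed objective, $(\lambda_m,\epsilon_m,\hat\eta_m)$ converges in distribution to $(\lambda,\epsilon,\eta_\infty)$. Moreover, there is a $\cD_m$-measurable point $\tilde p=(b_\infty,\tilde h)\in\cK$ with
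\[
\|\tilde h\|_\infty\to0,\qquad\|\tilde h\|_2\pto N,\qquad\av{\rho(\theta+\sqrt d\,\tilde h)}\le\bar\rho+\op,
\]
such that every random $p\in\cK$ with $P_m(p)\le V+\op$ satisfies
\begin{equation}\label{eq:inner}
\tilde h^\top h\ge N^2-\op.
\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: an upper bound.} Recall that $R_\infty=r_\infty+c\lambda^2\eta_\infty$. By the law of large numbers and \eqref{eq:system}, uniformly over $\|\eta\|\le C_0$,
\[
\mathcal L(b_\infty,w_\infty,\eta)=V-\mathcal E(\eta)+\op,\qquad
\mathcal E(\eta):=\av{\Gamma(r_\infty,\eta)}+c\big(\|\lambda\eta_\infty\|\|\lambda\eta\|-\av{\lambda\eta_\infty,\lambda\eta}\big).
\]
Both terms of $\mathcal E$ are non-negative. For $\delta\in(0,1)$, consider the compact convex set
\[
S=\{w:\|w\|_\infty\le M',\ \|w\|\le N+\delta,\ \av{\rho(\theta+w)}\le\bar\rho+\delta\}.
\]
If $M'$ is large, then whp $[w_\infty]_{M'}\in S$, and substituting it for $w_\infty$ changes $\mathcal L$ by at most $\delta$. Let $T$ be a set of dual vectors with $\|\eta\|\le C_0$ and $\|\eta\|_\infty\le M$ that depends only on $(\lambda,\epsilon)$. Suppose that $\inf_T\mathcal E\ge e$ whp, for a constant $e\geq0$. Writing $D(\eta)=\min_\cK L(\cdot,\cdot,\eta)$, Lemma \ref{lem:compare} gives
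\begin{equation}\label{eq:upper}
\sup_{T}D\le\sup_{\eta\in T}\inf_{w\in S}L(b_\infty,w,\eta)\le V-e+2\delta\quad\text{whp}.
\end{equation}

\emph{Step 2: the value.} For a perturbed objective, $D(\hat\eta)\ge\min_\cK P_m-\op$. By \eqref{eq:clip} and the bound on $\|A\|_{op}$,
\begin{equation}\label{eq:dualclip}
D([\hat\eta]_M)\ge\min_\cK P_m-C\|\hat\eta-[\hat\eta]_M\|-\op.
\end{equation}
By Lemma \ref{lem:onepoint}, $\E\|\hat\eta\|^2\le C$, and $\E\|\hat\eta-[\hat\eta]_M\|^2\to0$ as $M\to\infty$, uniformly in $n$. Take $T$ to be the whole cube, $C_0=M$ and $e=0$ in \eqref{eq:upper}. This gives $\min_\cK P_m\le V+\op$. Lemma \ref{lem:lower} gives the reverse inequality.

\emph{Step 3: the dual variables.} Fix a bounded Lipschitz function $\psi$ and constants $C_0,\delta_1>0$. Call $\eta$ \emph{atypical} if $\|\eta\|\le C_0$ and $|\av{\psi(\lambda,\epsilon,\eta)}-\E[\psi(\lambda,\epsilon,\eta_\infty)]|\ge\delta_1$. We claim that for some $e>0$, whp $\mathcal E\ge e$ at all atypical vectors.

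Suppose not. Then along a subsequence we can choose realizations and atypical vectors such that the empirical law of $(\lambda,\epsilon,Z)$ converges to the population law, $\|\lambda\eta_\infty\|\to s$, and $\mathcal E(\eta)\to0$. We may assume that $t_n=\|\lambda\eta\|/\|\lambda\eta_\infty\|$ has a limit $t$. Now $\|\lambda(\eta-t_n\eta_\infty)\|^2\le2t_n\mathcal E(\eta)/c\to0$. Since $\lambda>0$, the empirical law of $(\lambda,\epsilon,r_\infty,\eta)$ converges to the law of $(\lambda,\epsilon,r_\infty,t\eta_\infty)$. Lower semicontinuity gives $\E[\Gamma(r_\infty,t\eta_\infty)]=0$, so $t\eta_\infty\in\partial\ell(r_\infty)$ almost surely. The map $r_\lambda$ is Lipschitz and onto, so the preimage of the complement of a countable set has positive measure. Thus, with positive probability, $r_\infty\ne0$ and $\ell$ is differentiable at $r_\infty$. On this event $t\eta_\infty=\eta_\infty\ne0$. So $t=1$, which contradicts atypicality.

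Apply \eqref{eq:upper} with $\delta=e/4$ to the atypical vectors in the cube, and compare with \eqref{eq:dualclip}. Choose first $C_0$ and then $M$ large. Outside an event of arbitrarily small probability, $[\hat\eta]_M$ has norm at most $C_0$, is close to $\hat\eta$, and is not atypical. Hence $\av{\psi(\lambda,\epsilon,\hat\eta)}\pto\E[\psi(\lambda,\epsilon,\eta_\infty)]$. Taking expectations and using exchangeability gives the convergence in distribution.

\emph{Step 4: the point $\tilde p$.} Apply the minimax theorem to \eqref{eq:upper} with $T$ the whole cube. Whp, some $w\in S$ has $P_m^M(b_\infty,w/\sqrt d)\le V+2\delta$. Let $M=M_n\to\infty$ and $\delta\to0$ so slowly that this remains true and $M'=o(\sqrt d)$. Put $\tilde h=w/\sqrt d$, or $\tilde h=0$ if no such $w$ exists.

Let $p$ be as in the statement and fix $t\in[0,1]$. By convexity, $P_m^{M_n}\le V+\op$ at $\tilde p+t(p-\tilde p)$. Lemma \ref{lem:lower} then gives $\|\tilde h+t(h-\tilde h)\|_2\ge N-\op$. The case $t=0$ shows that $\|\tilde h\|_2\pto N$. Expanding the square for $t>0$ gives $\tilde h^\top h\ge N^2-2K^2t-\op$, and $t$ is arbitrary.
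\end{proof}

\subsection{Proof of Lemma \ref{lem:norm}}

From now on $m=n+1$, and $\tilde p$ is the point that Lemma \ref{lem:dual} attaches to the first $n$ observations. So far we have only a lower bound on the norm of a minimizer. Exchangeability supplies the upper bound.

\begin{lemma}\label{lem:local}
For every perturbed objective on $n$ points, the largest distance from $\tilde p$ to a minimizer over $\cK$ tends to zero in probability.
\end{lemma}
\begin{proof}
Write the objective as $U/n$, and let $p^0$ be a measurably chosen minimizer farthest from $\tilde p$. Since $\P(\eta_\infty=0)=0$, Lemma \ref{lem:dual} shows that $\hat\eta_m\ne0$ whp. Also $R^0\neq0$ almost surely. By Lemma \ref{lem:onepoint}, $\hat\eta_m$ and $R^0$ have the same sign whp. So for all bounded, continuous $\psi$,
\begin{equation}\label{eq:sign}
\E[\psi(\lambda_m,\epsilon_m)\mathbf 1\{R^0>0\}]\to\E[\psi(\lambda,\epsilon)\mathbf 1\{\epsilon+\lambda NZ>b_\infty\}].
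\end{equation}

We compute this limit in a second way. Order the coordinates of $h^0$ by decreasing magnitude, so that $|h^0_{(j)}|\le K/\sqrt j$. Every subsequence has a further subsequence along which $(b^0,\|h^0\|_2,(h^0_{(j)})_{j\ge1})$ converges in distribution, in the product topology, to some $(\bar b,\nu,(u_j))$. Let $\sigma^2=\nu^2-\sum_ju_j^2$. Deleting a fixed number of coordinates of $h^0$ changes $\tilde h^\top h^0$ by $o(1)$, because $\|\tilde h\|_\infty\to0$. By \eqref{eq:inner}, the remaining coordinates have norm at least $N-\op$. Hence $\sigma\ge N$ almost surely.

The vector $W_m$ is independent of $p^0$. By Lindeberg's central limit theorem, applied to the small coordinates, $-W_m^\top h^0$ converges jointly with the above to $-\sum_ju_jW'_j$ plus a conditionally independent $N(0,\sigma^2)$ variable. Here the $W'_j$ are fresh copies of $W_{11}$. We can write this limit as $NZ-\Xi$, where $Z$ is independent of $(\bar b,\Xi)$, and where $\Xi$ has mean zero and variance $\nu^2-N^2$ given $(\bar b,\nu,(u_j))$. Comparing with \eqref{eq:sign}, we find that almost surely
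\[
\P(\epsilon+\lambda NZ>\bar b+\lambda\Xi\mid\lambda,\epsilon)=\P(\epsilon+\lambda NZ>b_\infty\mid\lambda,\epsilon).
\]
For some fixed $\lambda>0$, this identity holds at uncountably many values of $\epsilon$. Lemma \ref{lem:deconv} gives $\bar b+\lambda\Xi=b_\infty$ almost surely. Taking the conditional mean and variance gives $\bar b=b_\infty$ and $\nu=N$. Thus $b^0\pto b_\infty$ and $\|h^0\|_2\pto N$. Together with \eqref{eq:inner}, this yields $\|h^0-\tilde h\|_2\pto0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
By Lemma \ref{lem:local}, whp no minimizer of \eqref{eq:fit} over $\cK$ has $|b|=K$ or $\|h\|_2=K$. By convexity, the constrained and unconstrained problems then have the same minimizers. Dual variables of the unconstrained problem are then also dual variables of the constrained one. This proves the first two limits. It applies equally to $n\pm1$ points, so we may continue to work with constrained fits.

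Optimality of $\hat p$ gives $U(\hat p)-U(p^0)\le\ell(R^0)=O_{\P}(1)$. Hence $P_n(\hat p)\le V+\op$, and $\hat p$ satisfies \eqref{eq:inner}. We also know that $\hat b\pto b_\infty$ and $\|\hat h\|_2\pto N$. So $\|\hat p-\tilde p\|_2\pto0$, which gives the third limit.
\end{proof}

\subsection{Proof of Lemma \ref{lem:loo}}

Let $Q_m$ be the objective \eqref{eq:fit}, and put $Z_n=-W_m^\top\tilde h/N$. Both $p^0$ and the leave-one-out fit are $\cD_n$-measurable and lie within $\op$ of $\tilde p$. Therefore
\begin{equation}\label{eq:R}
R_m=R^0+\op,\qquad R^0=\epsilon_m-b_\infty+\lambda_mNZ_n+\op.
\end{equation}
Since $\|\tilde h\|_\infty\to0$, the conditional law of $Z_n$ given $\cD_n$ converges to $N(0,1)$ in probability. The interior $I$ of the domain of $\ell^*$ is an open interval containing $0$. Let $\mathcal T$ be a countable dense subset of $I$ at whose points $\ell^*$ is differentiable.

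\medskip\noindent\emph{Step 1: $G$ is asymptotically independent of $Z_n$.} Lemma \ref{lem:local} holds for every deterministic sequence $v$, and hence uniformly over $\|v\|_2\le n^{-1/4}$. Apply it conditionally on $x_m$ with $v=-tx_m/n$. For each $t$, the maximizers in the definition of $G(t)$ then lie within $\op$ of $p^0$. Choose $\delta_n\to0$ so slowly that, for each $t\in\mathcal T$, whp $G(t)$ equals the maximum $G^\circ(t)$ restricted to $\|p-p^0\|_2\le\delta_n$.

Let $\cF_n$ be generated by $\cD_n$, $\lambda_m$ and the variables $W_{mj}\mathbf 1\{|W_{mj}|>\delta_n^{-1/2}\}$. Form $W^\circ$ from $W_m$ by replacing each entry of magnitude above $\delta_n^{-1/2}$ with a fresh draw from the law of $W_{11}$ given $|W_{11}|\le\delta_n^{-1/2}$. Then $W^\circ$ has i.i.d.\ bounded entries and is independent of $\cF_n$. Given $\cF_n$, $G^\circ(t)$ is a convex, $C|t|\delta_n$-Lipschitz function of $W^\circ$. A convex, $L_0$-Lipschitz function of independent variables in $[-M,M]$ has variance at most $4M^2L_0^2$ \cite[Theorem 3.17]{BLM}. Hence $\text{Var}(G^\circ(t)\mid\cF_n)\le Ct^2\delta_n$, and $G(t)$ is within $\op$ of an $\cF_n$-measurable variable.

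On the other hand, $\E[(W_{mj}-W_j^\circ+\E W_j^\circ)^2]\to0$. So $Z_n$ is within $\op$ of $-(W^\circ-\E W^\circ)^\top\tilde h/N$. This last variable has the same conditional law given $\cF_n$ as given $\cD_n$. Thus the conditional law of $Z_n$ given $\cF_n$ also converges to $N(0,1)$.

\medskip\noindent\emph{Step 2: the derivative of $G$.} Let $\Lambda=\ell^*+G$. For $t<t'$ in $\mathcal T$, put $S(t,t')=(\Lambda(t')-\Lambda(t))/(t'-t)$. Since $R^0\in\partial\Lambda(\hat\eta_m)$,
\begin{equation}\label{eq:sandwich}
\hat\eta_m>t'\implies R^0\ge S(t,t'),\qquad R^0>S(t,t')\implies\hat\eta_m>t.
\end{equation}
Regard the slopes as elements of $[-\infty,\infty]$. Every subsequence has a further subsequence along which $(\lambda_m,\epsilon_m,Z_n,S)$ converges in distribution to some $(\lambda,\epsilon,Z,\bar S)$. By Step 1, $(\lambda,\bar S)$, $\epsilon$ and $Z$ are independent. In particular, $\P(R_\infty=\bar S(t,t'))=0$.

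Let $u_\lambda(t)=(\ell^*)'(t)+c\lambda^2t$. For $t\in\mathcal T$, the sign of $\eta_\lambda(x)-t$ is that of $x-u_\lambda(t)$. By Lemma \ref{lem:dual} and \eqref{eq:R}, we may therefore pass to the limit in \eqref{eq:sandwich}. Almost surely,
\[
\P(R_\infty>u_\lambda(t')\mid\lambda,\epsilon)\le\P(R_\infty>\bar S(t,t')\mid\lambda,\epsilon)\le\P(R_\infty>u_\lambda(t)\mid\lambda,\epsilon).
\]
Let $t'\downarrow t$ within $\mathcal T$. The slopes $\bar S(t,t')$ decrease to a limit, and $u_\lambda(t')\to u_\lambda(t)$. By Lemma \ref{lem:deconv}, applied conditionally on $\lambda$, this limit is $u_\lambda(t)$ almost surely. The same argument applies to slopes on the left of $t$. The one-sided derivatives of $\Lambda$ lie between the left and right slopes, and the subsequence was arbitrary. We conclude that
\begin{equation}\label{eq:G}
G'_\pm(t)-c\lambda_m^2t\pto0\qquad\text{for all }t\in\mathcal T.
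\end{equation}

\medskip\noindent\emph{Step 3: the dual variable.} Put $\eta^0=\eta_{\lambda_m}(R^0)$ and $r^0=r_{\lambda_m}(R^0)$. We have $\hat\eta_m>t$ if $R^0>\Lambda'_+(t)$, and $\hat\eta_m<t$ if $R^0<\Lambda'_-(t)$. The limit of $R^0-u_{\lambda_m}(t)$ has no atom at zero. So \eqref{eq:G} shows that, for each $t\in\mathcal T$, whp $\hat\eta_m$ and $\eta^0$ lie on the same side of $t$. Both variables are tight and lie in the closure of $I$. Hence $\hat\eta_m-\eta^0\pto0$.

\medskip\noindent\emph{Step 4: the residual.} The variable $\hat\eta_m$ may sit at an endpoint of $I$, so \eqref{eq:G} controls $R^0-\hat r_m\in\partial G(\hat\eta_m)$ from one side only. Comparing with points of $\mathcal T$ between $0$ and $\hat\eta_m$ gives
\[
|R^0-\hat r_m|\ge c\lambda_m^2|\hat\eta_m|-\op=|R^0-r^0|-\op.
\]
Both $\hat r_m$ and $r^0$ lie between $0$ and $R^0$. So the positive part of $\ell(\hat r_m)-\ell(r^0)$ tends to zero in probability. It is at most $\ell(R^0)-\ell(r^0)$. By \eqref{eq:envelope}, this bound and $\ell(r^0)-\ell(\epsilon_m)$ are uniformly integrable. Thus the positive part tends to zero in mean, and $\E[\ell(r^0)-\ell(\epsilon_m)]\to V-\bar\rho$.

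For the other side, apply Lemmas \ref{lem:dual} and \ref{lem:local} to all $m$ points. By \eqref{eq:envelope}, they give $\av{\rho(\theta+\hat w)}\le\bar\rho+\op$. Therefore
\[
\av{\ell(\hat r)-\ell(\epsilon)}=P_m(\hat p)-\av{\rho(\theta+\hat w)}\ge V-\bar\rho-\op.
\]
The event $\Omega=\{\|A\|_{op}\le C\}$ is invariant under permutations of the data and holds whp. On $\Omega$, the left-hand side is at most $C(1+\|B\|)$ in absolute value, and this is bounded in $L^2$. Our choice of minimizer is symmetric in the data, so exchangeability gives $\E[(\ell(\hat r_m)-\ell(\epsilon_m))\mathbf 1_\Omega]\ge V-\bar\rho-o(1)$. Hence $\E[(\ell(\hat r_m)-\ell(r^0))\mathbf 1_\Omega]\ge-o(1)$, and the negative part also tends to zero in probability.

The loss is continuous and strictly monotone on each half-line, and $\hat r_m$ and $r^0$ are tight and lie on the same half-line. So $\hat r_m-r^0\pto0$. By \eqref{eq:R}, we may replace $R^0$ with $R_m$ here and in Step 3. \qed

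\subsection{Proof of Lemma \ref{lem:law}}

The first limit follows from \eqref{eq:R} and the conditional central limit theorem for $Z_n$.

For the second, note that by symmetry Lemma \ref{lem:loo} holds at the indices $1$ and $2$. By Lemma \ref{lem:norm}, the fit that omits point $1$ is within $\op$ of the fit that omits both points. Their difference is independent of $x_1$. The same is true with the two points exchanged. So, up to $\op$, $R_1$ and $R_2$ are the residuals of points $1$ and $2$ under the fit to the other $n-1$ points. Given those points and $\beta^*$, the two pairs of scale and residual are i.i.d., and their conditional law converges to that of $(\lambda,R_\infty)$. It follows that $(\hat r_1,\hat\eta_1)$ and $(\hat r_2,\hat\eta_2)$ converge jointly to independent copies of $(r_\infty,\eta_\infty)$. By exchangeability, the empirical average in the lemma has the claimed limiting mean and vanishing variance. \qed

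\section{Proofs for Section \ref{sec:coverage}}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We use repeatedly that an event of vanishing probability has conditional probability $\op$ given $\cD_n$.

The residuals may have atoms, so we work with $\hat z_i=\hat r_i+\hat\eta_i$ and $z_\infty=r_\infty+\eta_\infty$. The map $r_\lambda+\eta_\lambda$ is continuous, strictly increasing and onto. Hence $z_\infty$ has no atoms and has full support. By Lemmas \ref{lem:loo} and \ref{lem:law}, both the empirical law of the $\hat z_i$ and the conditional law of $\hat z_{n+1}$ given $\cD_n$ converge in probability to the law of $z_\infty$. By P\'olya's theorem, the convergence is uniform over intervals. Since $\hat r_i=\prox(\ell)(\hat z_i)$, the condition $|\hat r_i|\le q$ says that $\hat z_i$ lies in a fixed interval. Writing $\hat F$ for the empirical distribution function of the $|\hat r_i|$, we obtain
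\begin{equation}\label{eq:unif}
\sup_q|\hat F(q)-F(q)|\pto0,\qquad\sup_q\big|\P(|\hat r_{n+1}|\le q\mid\cD_n)-F(q)\big|\pto0.
\end{equation}
The function $F$ is strictly increasing on $[0,\infty)$, because $r_\lambda$ is continuous and onto. So the $1-\alpha$ quantile $\hat q$ of $\hat F$ converges in probability to $q^*$.

\emph{Part 1.} We have $r_\infty=x$ exactly when $R_\infty\in x+c\lambda^2\partial\ell(x)$. If $\ell$ is differentiable at $\pm q^*$, then $F$ is continuous at $q^*$ and $F(q^*)=1-\alpha$. In the other case $F(q^*-)<1-\alpha$, so \eqref{eq:unif} gives $\hat q\ge q^*$ whp. Using continuity of $F$ in the first case and right-continuity in the second, \eqref{eq:unif} shows that the events
\[
\{Y_{n+1}\in\Cf\}=\{|\hat r_{n+1}|\le\hat q\}\qquad\text{and}\qquad\{|\hat r_{n+1}|\le q^*\}
\]
coincide whp. So the coverage converges to $F(q^*)$. The second event places $\hat z_{n+1}$ in a fixed interval, and $z_\infty$ has no atoms. By Lemma \ref{lem:loo}, this event coincides whp with $\{|r_{\lambda_{n+1}}(R_{n+1})|\le q^*\}=\{Y_{n+1}\in\hat J\}$.

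\emph{Part 2.} The augmented score equals $|\hat z_i|$. The distribution function of $|z_\infty|$ is continuous and strictly increasing on $[0,\infty)$, so the argument of the first case applies.

\emph{Part 3.} Applying \eqref{eq:unif} to the $n$-point fit shows that the half-width of $\Cu$ converges to $q^*$. By Lemma \ref{lem:law}, its coverage converges to $\P(|R_\infty|\le q^*)$. This is zero if $q^*=0$. Suppose that $q^*>0$. Since $|r_\lambda(x)|<|x|$ for $x\ne0$, the open interval $\{x:|r_\lambda(x)|<q^*\}$ contains $[-q^*,q^*]$. Given $\lambda$, the variable $R_\infty$ has full support. Therefore $\P(|R_\infty|\le q^*)<\P(|r_\infty|<q^*)\le1-\alpha$.
\end{proof}

\section{Technical Lemmas}

The first lemma combines Gordon's inequality with a Lindeberg argument. It is a variant of Theorem 2.5 of Han and Shen \cite{HS}. We give a proof because the functions to which we apply it need not be continuous. We use Gordon's inequality in the following form \cite{TOH}. If $S$ and $T$ are finite sets, $\psi$ is any function on $S\times T$, and $\mathbf G$, $Z$, $H$ have independent standard normal entries, then for all $v$,
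\[
\P\Big(\min_{w\in S}\max_{\xi\in T}\{\xi^\top\mathbf Gw+\psi(w,\xi)\}<v\Big)\le2\,\P\Big(\min_{w\in S}\max_{\xi\in T}\{\|w\|_2Z^\top\xi+\|\xi\|_2H^\top w+\psi(w,\xi)\}\le v\Big).
\]

\begin{lemma}\label{lem:compare}
Fix $M$ and $v$. For each $n$, let $S\subseteq[-M,M]^d$ and $T\subseteq[-M,M]^m$ be non-empty deterministic sets, and let $f:S\to\R$ and $g:T\to\R$ be deterministic and bounded below. Put
\[
\Phi=f(w)-g(\xi)-\av{\xi,Aw},\qquad\phi=f(w)-g(\xi)+\|w\|\av{Z,\xi}-\sqrt\gamma\,\|\xi\|\av{H,w}.
\]
If $\inf_S\sup_T\phi\ge v-\op$, then $\inf_S\sup_T\Phi\ge v-\op$. If $\sup_T\inf_S\phi\le v+\op$, then $\sup_T\inf_S\Phi\le v+\op$.
\end{lemma}
\begin{proof}
We prove the first claim. The second follows in the same way after changing signs and exchanging $w$ and $\xi$.

Divide the cubes into cells of side $\delta$. In each cell that meets $S$, keep one point of $S$ at which $f$ is within $\delta$ of its infimum on the cell. Do the same for $T$ and $g$. Whp $\|A\|_{op}$, $\|Z\|$ and $\|H\|$ are bounded, so both min-max values change by at most $C\delta$. We may thus assume that $S$ and $T$ have at most $e^{C_\delta n}$ points. For Gaussian entries, the claim now follows from Gordon's inequality, since $d/m\to\gamma$.

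For general entries and $t>0$, let
\[
\Psi=-\frac1{tm}\log\sum_{w\in S}\Big(\sum_{\xi\in T}e^{tm\Phi(w,\xi)}\Big)^{-1}.
\]
This differs from $\min_S\max_T\Phi$ by at most $C_\delta'/t$. Each exponent is affine in $W_{ij}$, with slope at most $tM^2/\sqrt d$ in absolute value. Differentiating the two nested sums gives
\[
\Big|\frac{\partial\Psi}{\partial W_{ij}}\Big|\le\frac{M^2}{m\sqrt d},\qquad\Big|\frac{\partial^3\Psi}{\partial W_{ij}^3}\Big|\le\frac{Ct^2M^6}{md^{3/2}}.
\]
By the Efron--Stein inequality, $\text{Var}(\Psi)\le M^4/m$. Replacing the $md$ entries by Gaussians one at a time changes $\E[\Psi]$ by at most $Ct^2M^6/\sqrt d$. So the values of $\Psi$ under the two designs differ by $\op$. Let $n\to\infty$, then $t\to\infty$, and then $\delta\to0$.
\end{proof}

The second lemma removes a Gaussian convolution.

\begin{lemma}\label{lem:deconv}
Let $T$ take values in $[-\infty,\infty]$ and be independent of $Z\sim N(0,1)$. Let $\sigma>0$ and $t_0\in\R$. If $\P(e+\sigma Z>T)=\P(e+\sigma Z>t_0)$ for uncountably many $e\in\R$, then $T=t_0$ almost surely.
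\end{lemma}
\begin{proof}
Both sides are real-analytic in $e$, so they agree for all $e$. Letting $e\to\pm\infty$ shows that $T$ is finite almost surely. Then $T-\sigma Z$ and $t_0-\sigma Z$ have the same law. Dividing their characteristic functions by that of $\sigma Z$ gives the claim.
\end{proof}

\end{document}
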